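# Biased SGD on Convex Functions: Failure, Repair and Optimal Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Biased ABC assumption of Demidovich, Malinovsky, Sokolov and Richtárik (2023) allows the bias of a gradient estimator to stay large while the gradient vanishes. Their theory covers nonconvex, Polyak–Łojasiewicz (PŁ) and strongly convex problems, but gives no function-value guarantee for general convex ones. We ask what convexity is worth under this assumption. First, we show that BiasedSGD can stall on a smooth convex function of two variables, whatever the stepsizes. Second, we show that weight decay restores convergence, with complexity of order $\varepsilon^{-3}$, against $\varepsilon^{-2}$ for unbiased noise. Our main result is that this complexity is optimal, up to an absolute constant, among all randomized methods. The lower bound holds for a deterministic estimator, even when exact function values are available. The same construction shows that the known nonconvex rate is already optimal on convex functions, and that the PŁ rate is already optimal on strongly convex functions.

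## 1 Introduction

We consider the problem $\min_{x\in\mathbb R^d}f(x)$, where the gradient is accessible only through a possibly random and possibly biased estimator $g(x)$.

**Assumption 1.** The function $f$ is convex and $L$-smooth, and has a minimizer $x^*$. We write $f^*=f(x^*)$.

For a starting point $x^0$, we let $R$ denote an upper bound on $\|x^0-x^*\|$ and $\Delta$ an upper bound on $f(x^0)-f^*$.

Demidovich et al. (2023) showed that eight earlier models of biased estimators are special cases of the following one.

**Assumption 2 (Biased ABC).** There are constants $A,B,C,c\ge0$ and $b>0$ such that, for all $x\in\mathbb R^d$,

$$\langle\nabla f(x),\mathbb E[g(x)]\rangle\ge b\|\nabla f(x)\|^2-c,\tag{1}$$

$$\mathbb E\|g(x)\|^2\le2A\,(f(x)-f^*)+B\|\nabla f(x)\|^2+C.\tag{2}$$

They analyze BiasedSGD, which is the case $\lambda_t\equiv0$ of the following method.

> **Algorithm 1** (BiasedSGD with weight decay)
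>
> **Input:** $x^0$, stepsizes $\gamma_t\ge0$, decay factors $\lambda_t\in[0,1]$.
>
> For $t=0,1,2,\dots$:
> 1. $y^t=(1-\lambda_t)x^t+\lambda_tx^0$
> 2. $x^{t+1}=y^t-\gamma_t\,g(y^t)$

The usual convex analysis of SGD needs the mean step to point towards $x^*$. Inequality (1) only compares it with the gradient. This raises the question we study: *can a convex function be minimized with a Biased ABC estimator, and at what cost?*

## 2 Sources of persistent bias

For an unbiased estimator, the constants $A$ and $C$ are used to bound the variance. In Assumption 2 they also leave room for bias, even when $c=0$.

Let $g(x)=\nabla f(x)+e(x)$, where $\|e(x)\|\le\sigma$ and $\langle e(x),\nabla f(x)\rangle\ge0$. Then Assumption 2 holds with $b=1$, $A=c=0$, $B=2$ and $C=2\sigma^2$. Such errors arise when the coordinates of the gradient are rounded away from zero on a fixed grid. They also arise when a bounded auxiliary update is added after its component along the gradient has been removed. In the second case $e(x)\perp\nabla f(x)$, and one can take $B=1$ and $C=\sigma^2$, exactly as for unbiased noise of variance $\sigma^2$.

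These errors cannot be averaged out, since they are deterministic. They never make the step point uphill, but they can carry the iterates far along a level set.

## 3 Contributions

- **BiasedSGD fails on convex functions.** If $A>0$ or $C>0$, there is a two-dimensional instance with $c=0$ on which no stepsize rule drives $f(x^t)$ to $f^*$ (Theorem 1).
- **Weight decay repairs it.** Algorithm 1 with $\lambda_t=2/(t+2)$ needs neither projections nor bounded level sets (Theorem 2).
- **The repaired method is optimal.** We prove a matching lower bound for all randomized methods (Theorem 3).
- **Convexity does not improve the other known rates.** The nonconvex rate for small gradients is optimal on convex functions (Theorem 4). The PŁ rate, with decreasing stepsizes, is optimal on strongly convex functions (Theorem 5).

| Problem | Optimal complexity under Biased ABC | $C$-term for unbiased noise |
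|---|---|---|
| Convex, $\mathbb E f-f^*\le\varepsilon$ | $\dfrac{LR^2}{b^2\varepsilon}\Big(B+\dfrac{AR^2}{\varepsilon}+\dfrac{CR^2}{\varepsilon^2}\Big)$ | $\dfrac{CR^2}{\varepsilon^2}$ |
| Convex, $\mathbb E\lVert\nabla f\rVert^2\le\varepsilon^2$ | $\dfrac{L\Delta}{b^2\varepsilon^2}\Big(B+\dfrac{A\Delta+C}{\varepsilon^2}\Big)$ | $\tilde O\Big(\dfrac C{\varepsilon^2}\Big)$ |
| $\mu$-strongly convex, $\mathbb Ef-f^*\le\varepsilon$ | $\dfrac{L(A+\mu B)}{b^2\mu^2}\log\dfrac\Delta\varepsilon+\dfrac{LC}{b^2\mu^2\varepsilon}$ | $\dfrac C{\mu\varepsilon}$ |

*Table 1. The middle column is tight up to absolute constants under the conditions of Theorems 3–5. The last column refers to $A=0$ and $B=b=1$; see Stich (2019), and Foster et al. (2019) for the criterion $\mathbb E\|\nabla f\|\le\varepsilon$.*

## 4 Existing results

**Upper bounds.** Conditions like (1)–(2) go back to the pseudogradient methods of Polyak and Tsypkin (1973). For unbiased estimators, (2) is the assumption of Khaled and Richtárik (2023). The upper bounds in the last two rows of Table 1 are essentially Theorems 3 and 4 of Demidovich et al. (2023). The first needs no convexity, and the second needs only the PŁ inequality. We rederive them in Appendix B for completeness.

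**Relative error.** The model $\|g-\nabla f\|\le\alpha\|\nabla f\|$, $\alpha<1$, falls under the case $A=C=c=0$. For smooth convex functions, Vernimmen and Glineur (2025) bound the gradient norm along gradient descent. Vasin et al. (2025) obtain convex guarantees for $\alpha<1/2$ by regularization.

**Lower bounds.** The closest lower bound we know is that of Vasin and Gasnikov (2026). It concerns linear-span methods with relative error on strongly convex quadratics, and excludes the accelerated rate when $\alpha\log(L/\mu)\to\infty$. The $\varepsilon^{-4}$ bound of Arjevani et al. (2023), the PŁ bound of Yue et al. (2023), and the study of biased oracles by Shyam and Bullins (2026) concern nonconvex functions. To our knowledge, the cost of $A$ and $C$ for biased estimators on convex functions has not been determined.

## 5 New approach: weight decay

### 5.1 Brief history

Shrinking towards a fixed point is the anchoring of Halpern (1967). It also appears in relaxed greedy approximation (Barron et al., 2008), and Alacaoglu et al. (2025) use it for unbiased gradients with unbounded variance. We use it to control bias.

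Our counterexample builds on the classical fact that a convex function can have small gradients along a sequence that is not minimizing (see Auslender and Crouzeix, 1989).

### 5.2 BiasedSGD stalls

**Theorem 1.** *Let $L,R,b>0$ and $A,C\ge0$, with $A+C>0$. There exist a function $f$ on $\mathbb R^2$ satisfying Assumption 1, a point $x^0$ with $\|x^0-x^*\|=R$, and a deterministic estimator satisfying Assumption 2 with $B=c=0$, with the following property. For every sequence $\gamma_t\ge0$ and every $t$, the iterates of BiasedSGD satisfy*

$$f(x^t)-f^*\ge10^{-6}\min\Big\{LR^2,\ \max\Big\{\frac{AR^2}{b^2},\frac{R\sqrt C}b\Big\}\Big\}.$$

The instance does not depend on the stepsizes, so the theorem covers adaptive rules and line searches.

### 5.3 Convergence with weight decay

**Theorem 2.** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with $\lambda_t=2/(t+2)$ and a constant stepsize $\gamma>0$ such that $LB\gamma\le b$. Then, for $T\ge1$,*

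$$\mathbb E[f(x^T)-f^*]\le(1+LA\gamma^2)^{T+1}\Big(\frac{2R^2}{b\gamma T}+\frac{LC\gamma^2T}2+c\gamma T\Big).$$

**Corollary 1.** *Let $\varepsilon>0$ satisfy $\varepsilon\ge9R\sqrt{c/b}$. Take an integer $T\geq 1$ and a stepsize $\gamma$ with*

$$T\ge432\,\frac{LR^2}{b^2\varepsilon}\Big(B+\frac{AR^2}\varepsilon+\frac{CR^2}{\varepsilon^2}\Big),\qquad\gamma=\frac{12R^2}{b\varepsilon T}.$$

*Then $\mathbb E[f(x^T)-f^*]\le\varepsilon$.*

A restriction of this kind on $\varepsilon$ is to be expected: the estimator $g\equiv0$ satisfies Assumption 2 for every $\sqrt{c/b}$-Lipschitz function.

## 6 Optimal complexity under the Biased ABC assumption

A *method* knows $x^0$ and all constants, and may be randomized. It adaptively queries arbitrary points $x$, receives the pairs $(f(x),g(x))$, and outputs a point $\hat x$. The *complexity* of a task is the least $T$ such that, in every dimension, some method with $T$ queries accomplishes the task for all admissible pairs $(f,g)$.

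Throughout this section we impose a normalization on the constants.

**Assumption 3.** $b^2\le B+A/L$.

Without it, the function $\frac L2\|x\|^2$ would admit no Biased ABC estimator. This follows by applying the Cauchy–Schwarz inequality to (1) and letting $\|x\|\to\infty$.

Below, $K$ is a sufficiently large absolute constant, and $\Theta$ and $\Omega$ hide only absolute constants.

### 6.1 Convex case

**Theorem 3.** *Put*

$$\kappa=\frac{LR^2}\varepsilon,\qquad\Lambda=\frac1{b^2}\Big(B+\frac{AR^2}\varepsilon+\frac{CR^2}{\varepsilon^2}\Big).$$

*Suppose that $\kappa\ge K$, $\Lambda\ge K\log^2\kappa$ and $\varepsilon\ge9R\sqrt{c/b}$. Under Assumptions 1–3 and $\|x^0-x^*\|\le R$, the complexity of achieving $\mathbb E[f(\hat x)-f^*]\le\varepsilon$ is $\Theta(\kappa\Lambda)$.*

If $c=0$ and $A+C>0$, the hypotheses hold for all sufficiently small $\varepsilon$. For an error of norm at most $\sigma$ that is orthogonal to the gradient, the complexity is $\Theta(L\sigma^2R^4/\varepsilon^3)$. Indeed, our hard estimator has exactly this form when $A=0$, $B=b=1$ and $C=\sigma^2$.

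Some lower bound on $\Lambda$ is necessary. If $A=C=c=0$ and $B=b^2$, then $g=b\nabla f$, and accelerated methods need only $O(\sqrt\kappa)$ queries. We do not determine the complexity when $\Lambda<K\log^2\kappa$.

### 6.2 Small gradients of convex functions

**Theorem 4.** *Put*

$$\kappa=\frac{L\Delta}{\varepsilon^2},\qquad\Lambda=\frac1{b^2}\Big(B+\frac{A\Delta+C}{\varepsilon^2}\Big).$$

*Suppose that $\kappa\ge K$, $\Lambda\ge K\log^2\kappa$ and $\varepsilon^2\ge6c/b$. Under Assumptions 1–3 and $f(x^0)-f^*\le\Delta$, the complexity of achieving $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ is $\Theta(\kappa\Lambda)$. The same holds if convexity is dropped.*

### 6.3 Strongly convex case

**Theorem 5.** *Consider $\mu$-strongly convex functions under Assumptions 1–3, with $f(x^0)-f^*\le\Delta$. Suppose that $L\ge K\mu$ and $16c/(\mu b)\le\varepsilon\le\Delta/K$. If $B+A/\mu\ge Kb^2\log^2(L/\mu)$, the complexity of achieving $\mathbb E[f(\hat x)-f^*]\le\varepsilon$ is*

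$$\Theta\Big(\frac{L(A+\mu B)}{b^2\mu^2}\log\frac\Delta\varepsilon+\frac{LC}{b^2\mu^2\varepsilon}\Big).\tag{3}$$

*Without the condition on $B+A/\mu$, the upper bound still holds, and the second term is a lower bound whenever $C/(\mu\varepsilon)\ge Kb^2\log^2(L/\mu)$. In particular, if $C>0$ and $c=0$, then (3) is the complexity for all sufficiently small $\varepsilon$.*

The $C$-term exceeds its unbiased counterpart by the factor $L/\mu$, and no method can remove this factor.

Theorem 5 also applies to contractive estimators. With $A=C=c=0$ and $B=b=1/\delta$, Assumption 2 implies $\mathbb E\|g-\nabla f\|^2\le(1-1/\delta)\|\nabla f\|^2$. Hence the rate $O(\delta\frac L\mu\log\frac\Delta\varepsilon)$ of Beznosikov et al. (2020) is optimal in our query model when $\delta\ge K\log^2(L/\mu)$.

### 6.4 The hard instance

All three lower bounds come from one result, stated formally in Appendix C.

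**Theorem 6 (informal).** *Let $\Lambda=b^{-2}(B+A/\mu+C/G^2)\gtrsim\log^2(L/\mu)$. There is a strongly convex function with a deterministic Biased ABC estimator on which reducing the gradient norm from order $G$ by a constant factor takes $\Omega(\Lambda L/\mu)$ queries.*

The estimator projects the gradient onto the directions that the method already knows, together with one new direction. It then rescales the result so that (1) holds with equality. This is compatible with (2) as long as the projection retains a fraction of order $\Lambda^{-1/2}$ of the gradient norm. The main work is to guarantee this at every point the method can reach, along a chain of order $\Lambda L/\mu$ directions.

## Appendix A. Proof of Theorem 1

**The function.** On $\mathbb R^2$, define the nonnegative convex function

$$F(u,v)=\max_{0\le w\le2}(3w^2u-2w^3v).$$

The derivative in $w$ is $6w(u-wv)$. Where $F>0$, the maximizer is therefore unique: it is $w=\min\{u/v,2\}$ if $v>0$, and $w=2$ otherwise. On this set $F$ is $C^1$, with $\nabla F=(3w^2,-2w^3)$ and $\|\nabla F\|\le20$.

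Where $w=2$, the function $F$ is linear. Where $0<w<2$, we have $F=u^3/v^2=vw^3$, and the Hessian has norm $6w(1+w^2)/v\le480/F$.

Put $f=\chi\circ F$, where

$$\chi(z)=\begin{cases}0,&z\le1/2,\\(z-1/2)^2,&1/2\le z\le1,\\z-3/4,&z\ge1.\end{cases}$$

Then $f$ is convex, $C^1$ and piecewise $C^2$, with Hessian norm at most $2\cdot400+960=1760$. Moreover, $f^*=f(0)=0$ and $\|\nabla f\|^2\le400\min\{1,4f\}$.

**The estimator.** Let $X(v)=v^{2/3}+v^{1/3}$ and

$$\Omega=\{(u,v):v\ge1,\ X(v)\le u\le2v\}.$$

On $\Omega$ we have $F=u^3/v^2\ge1$, so $f\ge1/4$ and $\nabla f=\nabla F$. Also $0<X'(v)\le1$ for $v\ge1$. Define $g=-100b\,(X'(v),1)$ on $\Omega$, and $g=b\nabla f$ elsewhere. Then, everywhere,

$$\|g\|^2\le2\cdot10^4\,b^2\min\{1,4f\}.\tag{4}$$

We verify (1) on $\Omega$. The number $w_0=X(v)/v$ is at most $2v^{-1/3}$, so

$$\tfrac23w_0-X'(v)=\tfrac13v^{-2/3}\ge\tfrac1{12}w_0^2.$$

The map $w\mapsto\frac23w-\frac1{12}w^2$ increases on $[0,2]$, and $w=u/v\in[w_0,2]$. Hence $X'(v)\le\frac23w-\frac1{12}w^2$, and

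$$\langle\nabla f,g\rangle=100b\,(2w^3-3w^2X'(v))\ge25bw^4\ge b(9w^4+4w^6)=b\|\nabla f\|^2.$$

**Invariance.** A step from $(u,v)\in\Omega$ leads to $(u+sX'(v),v+s)$ for some $s\ge0$. By concavity of $X$,

$$X(v+s)\le u+sX'(v)\le2(v+s).$$

So the iterates started from $(2,1)$ remain in $\Omega$.

**Scaling.** Put $\tilde f(x)=af(\sqrt5x/R)$ and $\tilde g(x)=(\sqrt5a/R)\,g(\sqrt5x/R)$. Take $x^0=R(2,1)/\sqrt5$ and

$$a=5\cdot10^{-6}\min\{LR^2,\max\{AR^2/b^2,R\sqrt C/b\}\}.$$

The smoothness constant is at most $8800a/R^2\le L$, and (1) is preserved. By (4),

$$\|\tilde g\|^2\le10^5\,b^2a^2R^{-2}\min\{1,4\tilde f/a\}\le2A\tilde f+C.$$

Every iterate satisfies $\tilde f(x^t)\ge a/4$. ∎

## Appendix B. Upper bounds

Write $\rho=1+LA\gamma^2$ and $\nu=LC\gamma^2/2+c\gamma$. If $LB\gamma\le b$, smoothness and Assumption 2 give the descent inequality of Demidovich et al. (2023):

$$\mathbb E[f(y-\gamma g(y))-f^*]\le\rho\,(f(y)-f^*)-\frac{b\gamma}2\|\nabla f(y)\|^2+\nu.\tag{5}$$

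### B.1 Key lemma

The next inequality takes the place of the PŁ condition. It does not involve the distance from the current iterate to $x^*$.

**Lemma 1.** *Let Assumption 1 hold, let $\lambda\in[0,1]$, and let $y=(1-\lambda)x+\lambda x^0$. Then*

$$f(y)-f^*\le(1-\lambda)(f(x)-f^*)+\lambda R\|\nabla f(y)\|.$$

**Proof.** Bounding $f(x)$ and $f(x^*)$ below by the tangent plane at $y$ gives

$$(1-\lambda)f(x)+\lambda f^*\ge f(y)+\lambda\langle\nabla f(y),x^*-x^0\rangle.$$

Apply the Cauchy–Schwarz inequality. ∎

### B.2 Proof of Theorem 2

Let $\delta_t=\mathbb E[f(x^t)-f^*]$. Insert Lemma 1 into (5) and maximize over $\|\nabla f(y^t)\|$. This gives

$$\delta_{t+1}\le\rho(1-\lambda_t)\delta_t+\frac{\rho^2\lambda_t^2R^2}{2b\gamma}+\nu.$$

Multiply by $(t+1)(t+2)$. With $\Phi_t=t(t+1)\delta_t$, we get

$$\Phi_{t+1}\le\rho\Phi_t+\frac{2\rho^2R^2}{b\gamma}+(t+1)(t+2)\nu.$$

Since $\Phi_0=0$,

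$$\Phi_T\le\rho^{T+1}\Big(\frac{2R^2T}{b\gamma}+\frac{T(T+1)(T+2)}3\,\nu\Big).$$

Divide by $T(T+1)$ and use $(T+2)/3\le T$. ∎

### B.3 Proof of Corollary 1

The choice of $T$ and $\gamma$ gives $LB\gamma\le b$ and $LA\gamma^2(T+1)\le2/3$, so $\rho^{T+1}\le2$. Each of the three terms in the parentheses of Theorem 2 is at most $\varepsilon/6$. ∎

### B.4 Upper bounds in Theorems 4 and 5

Both are attained by BiasedSGD.

**Theorem 4.** Multiply (5) at $y=x^t$ by $\rho^{-t-1}$ and sum over $t<T$. Output $x^t$ with probability proportional to $\rho^{-t-1}$. Then

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2\rho^T\Delta}{b\gamma T}+\frac{LC\gamma}b+\frac{2c}b.$$

Take $T=\lceil288\kappa\Lambda\rceil$ and $\gamma=12\Delta/(b\varepsilon^2T)$. Then $LB\gamma\le b$ and $\rho^T\le2$, and each term is at most $\varepsilon^2/3$. Convexity was not used.

**Theorem 5.** Suppose the expected gap is at most $\mathcal E$, where $\mathcal E>\varepsilon$. Take

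$$\gamma=\min\Big\{\frac{\mu b}{2L(A+\mu B)},\frac{\mu b\,\mathcal E}{8LC}\Big\}.$$

Assumption 3 gives $\mu b\gamma\le1/2$. From (5) and $\|\nabla f\|^2\ge2\mu(f-f^*)$ we obtain $\delta_{t+1}\le(1-\mu b\gamma/2)\delta_t+\nu$. After $\lceil4/(\mu b\gamma)\rceil$ steps, the expected gap is at most

$$e^{-2}\mathcal E+\frac{LC\gamma+2c}{\mu b}\le\frac{\mathcal E}2.$$

Summing the step counts over $\mathcal E=\Delta,\Delta/2,\dots$ gives (3). ∎

## Appendix C. Lower bounds

**Theorem 6 (formal).** *There is an absolute constant $K_0$ with the following property. Let Assumption 3 hold, let $\mu,G>0$, and let $S\ge1$ be an integer. For $1\le r\le S$, put*

$$G_r=2^{S-r}G,\qquad\Lambda_r=\frac1{b^2}\Big(B+\frac A\mu+\frac C{G_r^2}\Big).$$

*Suppose that $L\ge K_0\mu$ and $\Lambda_1\ge K_0\log^2(L/\mu)$. In a sufficiently large dimension, consider any method making*

$$T<\frac L{K_0\mu}\sum_{r=1}^S\Lambda_r$$

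*queries. Then there exist an $L$-smooth, $\mu$-strongly convex function $f$ and a deterministic estimator satisfying Assumption 2 with $c=0$, such that*

$$\|\nabla f(x^0)\|\le5G_1,\qquad\mathbb P\Big(\|\hat x-x^*\|\ge\frac{3G}{4\mu}\Big)\ge\frac12.$$

We use two standard devices: a smoothed maximum of affine functions (Nemirovsky and Yudin, 1983; Guzmán and Nemirovski, 2015), and a random rotation (Woodworth and Srebro, 2016; Carmon et al., 2020). The new ingredients are the slopes of the affine functions and Lemma 2. The middle term of the kernel below is modeled on the square-root factorization of the prefix-sum matrix (see Fichtenberger et al., 2023).

### C.1 One chain

Let $m$ and $N$ be positive integers. Put

$$n=mN,\qquad\ell=1+\log(2N+1),\qquad\eta=\frac1{16n},\qquad\beta=576N,$$

and assume that $m\ge16\ell^2$. Note that $\sum_{s=0}^{2n-1}(s+m)^{-1}\le\ell$.

For integers $s\geq0$, define the nonincreasing kernel

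$$k(s)=\frac{\mathbf 1\{s<m\}}{\sqrt m}+\frac1{\sqrt{\ell(s+m)}}+\frac1{\sqrt n}.$$

For $1\le j\le n$, let $a_j\in\mathbb R^{2n}$ have coordinates $a_j(i)=k(i-j)$ for $i\ge j$, and $a_j(i)=0$ for $i<j$. Then

$$\|a_j\|\le2+\sqrt2\le4,\qquad\|a_j\|_\infty\le\frac3{\sqrt m},\qquad\|a_j-a_{j+1}\|_1\le2k(0)\le\frac6{\sqrt m}.$$

Consider the Moreau envelope

$$\phi(x)=\min_{z\in\mathbb R^{2n}}\Big\{\max_{1\le j\le n}\big(\langle a_j,z\rangle-j\eta\big)+\frac\beta2\|x-z\|^2\Big\}.$$

It is convex and $\beta$-smooth. By the optimality condition for $z$, its gradient $y=\nabla\phi(x)$ is a convex combination $\sum_jw_ja_j$, supported on the indices that maximize

$$h_j=\langle a_j,x-y/\beta\rangle-j\eta.$$

Therefore

$$\|y\|\le4,\qquad y(i)\ge n^{-1/2}\ \text{ for }i>n,\qquad\frac{|\langle a_j-a_{j+1},y\rangle|}\beta\le\frac{18}{m\beta}=\frac\eta2.\tag{6}$$

Let $P_t$ denote the projection onto the first $t$ coordinates.

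### C.2 Key lemma

**Lemma 2.** *Let $0\le t<n$ and $\|x-P_tx\|\le1/(300n)$. Then*

$$\|P_{t+1}(x+\nabla\phi(x))\|\ge\frac1{4\sqrt m}.$$

**Proof.** Write $y=\nabla\phi(x)=\sum_jw_ja_j$ and $p=x+y$. For all $i,j$,

$$|\langle a_i-a_j,x-P_tx\rangle|\le\frac8{300n}<\frac\eta2.\tag{7}$$

For $j\ge t+1$ we have $P_ta_j=0$. So (6) and (7) give $h_{j+1}<h_j$ for $t+1\le j<n$. Hence $w$ is supported on $\{1,\dots,t+1\}$.

Call $s_j=t+1-j$ the *age* of such an index. We claim that

$$\langle P_ta_j,x\rangle\ge-2\eta s_j=-\frac{s_j}{8n}\qquad\text{whenever }w_j>0.\tag{8}$$

For $s_j=0$, both sides vanish. For $s_j\ge1$, the inequality $h_j\ge h_{t+1}$ and (6) give $\langle a_j-a_{t+1},x\rangle\ge-\frac32\eta s_j$. Then (7) yields (8).

*Case 1: the indices of age less than $m$ have total weight at least $1/2$.* Each such index has $a_j(t+1)=k(s_j)\ge m^{-1/2}$. Thus

$$p(t+1)\ge\frac1{2\sqrt m}-\frac1{300n}\ge\frac1{4\sqrt m}.$$

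*Case 2: the indices of age at least $m$ have total weight more than $1/2$.* Let $s^*$ be the least integer for which

$$J=\{j:w_j>0,\ m\le s_j\le s^*\}$$

has weight at least $1/4$. By minimality, the indices of age at least $s^*$ also have weight at least $1/4$.

We first show that $x$ cannot cancel the contribution of $J$ to $y$. Let $j\in J$ and $s_i\ge s^*$, so that $i\le j$. Both $a_i$ and $a_j$ are at least $n^{-1/2}$ on the $s_j$ coordinates $j,\dots,t$. All entries are nonnegative, so

$$\langle P_ta_j,y\rangle\ge\frac{s_j}{4n}.$$

Together with (8), this gives $\langle P_ta_j,p\rangle\ge\frac12\langle P_ta_j,y\rangle$.

Put $z=\sum_{j\in J}w_jP_ta_j$. Since $0\le z\le y$ coordinatewise,

$$\langle z,P_tp\rangle\ge\tfrac12\langle z,y\rangle\ge\tfrac12\|z\|^2,\qquad\text{so}\qquad\|P_tp\|\ge\tfrac12\|z\|.$$

It remains to bound $\|z\|$ from below. Let $q(i)=(t-i+m)^{-1/2}$ for $i\le t$, and $q(i)=0$ otherwise. Then $\|q\|\le\sqrt\ell$. For $j\in J$, the middle term of the kernel gives

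$$\langle q,a_j\rangle\ge\frac1{\sqrt\ell}\sum_{i=j}^t\frac1{\sqrt{(i-j+m)(t-i+m)}}\ge\frac1{\sqrt\ell}\cdot\frac{s_j}{s_j+m}\ge\frac1{2\sqrt\ell}.$$

Hence $\langle q,z\rangle\ge1/(8\sqrt\ell)$ and $\|z\|\ge1/(8\ell)$. We conclude that $\|P_tp\|\ge1/(16\ell)\ge1/(4\sqrt m)$. ∎

### C.3 The function and the estimator

We take $x^0=0$. For now we work at unit scale, and we rescale in Section C.5. Set

$$N=\Big\lfloor\frac{L/(2\mu)-1}{576}\Big\rfloor,\qquad m_r=\Big\lfloor\frac{\Lambda_r-1}{40100}\Big\rfloor,\qquad n_r=m_rN,\qquad M=\sum_{r=1}^Sn_r.$$

Note that $\Lambda_r\ge\Lambda_1$. If $K_0$ is large enough, then $N\ge1$, $m_r\ge16\ell^2$ for all $r$, and $M\ge\frac L{K_0\mu}\sum_r\Lambda_r>T$.

Let $\phi_r$ be the function of Section C.1 with parameters $m_r$ and $N$, and let $\theta_r=2^{S-r}$. Let $U=(U_1,\dots,U_S)\in\mathbb R^{d\times2M}$ have orthonormal columns, with $2n_r$ columns in $U_r$. Define

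$$f(x)=\frac12\|x\|^2+\sum_{r=1}^S\theta_r^2\,\phi_r(U_r^\top x/\theta_r).$$

This function is $1$-strongly convex and $(1+\beta)$-smooth, and $1+\beta\le L/(2\mu)$. With $y_r=\nabla\phi_r(U_r^\top x/\theta_r)$, we have

$$\nabla f(x)=x+\sum_{r=1}^S\theta_rU_ry_r,\qquad\Big\|\sum_{r'\ge r}\theta_{r'}U_{r'}y_{r'}\Big\|\le4\sqrt{4/3}\;\theta_r\le5\theta_r.\tag{9}$$

In particular, $\|\nabla f(0)\|\le5\theta_1$ and $\|x^*\|\le5\theta_1$.

Write each $j\in\{0,\dots,M-1\}$ as $j=n_1+\dots+n_{r-1}+t$ with $0\le t<n_r$. Let $E_j$ be the span of all columns of $U_1,\dots,U_{r-1}$ and the first $t$ columns of $U_r$. Let $E_M$ be the span of all columns of $U$. Let $Q_j$ be the orthogonal projection onto the span of the columns not in $E_j$.

Define the *progress* of a point by

$$\tau(x)=\min\{j:\|Q_jx\|\le\omega\|x\|\},\qquad\omega=\frac1{3000\,\theta_1M}.$$

If $\tau(x)=M$, put $g(x)=b\nabla f(x)$. Otherwise, let $v$ be the orthogonal projection of $\nabla f(x)$ onto $E_{\tau(x)+1}+\mathbb Rx$, and put

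$$g(x)=b\,\frac{\|\nabla f(x)\|^2}{\|v\|^2}\,v.$$

The next lemma shows that $v\ne0$. In both cases, $\langle g(x),\nabla f(x)\rangle=b\|\nabla f(x)\|^2$.

**Lemma 3.** *Suppose that $\tau(x)<M$ corresponds to the pair $(r,t)$. Then*

$$\|v\|\ge\frac{\theta_r}{4\sqrt{m_r}},\qquad\|x-x^*\|\ge\frac34\theta_r,\qquad\|g(x)\|^2\le b^2\|\nabla f(x)\|^2+10025\,b^2m_r\theta_r^2.$$

**Proof.** If $\|x\|>10\theta_1$, then (9) gives $\|v\|\ge\langle\nabla f(x),x\rangle/\|x\|\ge5\theta_1$ and $\|x-x^*\|\ge5\theta_1$. The first two bounds follow.

Suppose instead that $\|x\|\le10\theta_1$, and put $\bar x=U_r^\top x/\theta_r$. Since $\theta_r\ge1$,

$$\|\bar x-P_t\bar x\|\le10\theta_1\omega\le\frac1{300n_r}.$$

We have $U_r^\top\nabla f(x)=\theta_r(\bar x+\nabla\phi_r(\bar x))$, and $E_{\tau(x)+1}$ contains the first $t+1$ columns of $U_r$. So Lemma 2 gives the first bound.

By (6), (9) and $\nabla f(x^*)=0$, each of the last $n_r$ coordinates of $U_r^\top x^*/\theta_r$ is at most $-n_r^{-1/2}$. The corresponding part of $\bar x$ has norm at most $1/300$. This gives the second bound.

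Finally, let $e=\nabla f(x)-v$. The subspace onto which we project contains $x$ and the columns of $U_1,\dots,U_{r-1}$. So (9) gives $\|e\|\le5\theta_r$ in both cases. Therefore

$$\frac{\|g(x)\|^2}{b^2}=\|\nabla f(x)\|^2+\|e\|^2+\frac{\|e\|^4}{\|v\|^2}\le\|\nabla f(x)\|^2+25\theta_r^2+10^4m_r\theta_r^2.\qquad∎$$

### C.4 One unit of progress per query

**Lemma 4.** *Let $d\ge3M+16M^2/\omega^2$, and let $U$ be uniformly distributed among matrices with orthonormal columns. For every method making $T<M$ queries, $\mathbb P(\tau(\hat x)<M)\ge1/2$.*

**Proof.** Condition on the internal randomness of the method. Denote its queries by $x_1,\dots,x_T$ and its output by $x_{T+1}$.

*An auxiliary game.* In round $j$, a player submits $x_j$. It receives $U^\top x_j$ and the columns of $U$ that span $E_j$.

From these data it can compute $\tau(x_j)$, $f(x_j)$, and the vector $y$ for which $\nabla f(x_j)=x_j+Uy$. It therefore knows $\|\nabla f(x_j)\|$ and the inner products of $\nabla f(x_j)$ with $x_j$ and with every column of $U$. If $\tau(x_j)\le j-1$, then $E_{\tau(x_j)+1}\subseteq E_j$, and the player can also compute $g(x_j)$.

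Let the player simulate the method as long as $\tau(x_j)\le j-1$, and submit $0$ afterwards. It suffices to show that, with probability at least $1/2$, this inequality holds in the auxiliary game for all $j\le T+1$.

*Invariance.* Let $W_j=\operatorname{span}(x_1,\dots,x_j)+E_j$, so that $\dim W_j\le3M$. Given the first $j$ rounds, the law of $U$ is invariant under orthogonal maps fixing $W_j$ pointwise. This follows by induction. Revealing $U^\top x$ for a known $x$ preserves invariance under the maps that also fix $x$. Revealing a column preserves invariance under the maps that also fix that column.

Let $\xi_j$ be the normalized component of $x_j$ orthogonal to $W_{j-1}$, or $0$ if this component vanishes. It is determined by the first $j-1$ rounds. By invariance, each column $u$ of $U$ satisfies $\mathbb E\langle u,\xi_j\rangle^2\le1/(d-3M)$. Hence

$$\mathbb E\sum_{j=1}^{T+1}\|U^\top\xi_j\|^2\le\frac{2M^2}{d-3M}\le\frac{\omega^2}8.$$

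By Markov's inequality, the sum is at most $\omega^2/4$ with probability at least $1/2$.

*Conclusion.* On this event, write $x_j=p+e$ with $p\in\operatorname{span}(\xi_1,\dots,\xi_j)$ and $e\in E_{j-1}$. The nonzero $\xi_i$ are orthonormal, so $\|U^\top p\|\le\frac\omega2\|p\|$. The vectors $x_j$ and $p$ have the same component orthogonal to $E_M$. Thus

$$\|x_j\|\ge\sqrt{1-\omega^2/4}\,\|p\|\ge\tfrac12\|p\|.$$

It follows that $\|Q_{j-1}x_j\|=\|Q_{j-1}p\|\le\frac\omega2\|p\|\le\omega\|x_j\|$, that is, $\tau(x_j)\le j-1$. ∎

### C.5 Proof of Theorem 6

Put

$$\tilde f(x)=\frac{G^2}\mu f(\mu x/G),\qquad\tilde g(x)=G\,g(\mu x/G).$$

Then $\tilde f$ is $\mu$-strongly convex and $(L/2)$-smooth, and $\|\nabla\tilde f(0)\|\le5G_1$. Condition (1) holds with equality for $c=0$.

We verify (2). Write $D=\tilde f(x)-\tilde f^*$. Smoothness gives $\|\nabla\tilde f(x)\|^2\le LD$, so Assumption 3 implies

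$$2AD+B\|\nabla\tilde f\|^2+C-b^2\|\nabla\tilde f\|^2\ge AD+(B-b^2)_+\|\nabla\tilde f\|^2+C.\tag{10}$$

The right-hand side is nonnegative. This proves (2) when $\tau(\mu x/G)=M$.

Otherwise, Lemma 3 and strong convexity give $D\ge G_r^2/(4\mu)$ and $\|\nabla\tilde f(x)\|^2\ge G_r^2/4$. The right-hand side of (10) is then at least

$$\tfrac14b^2G_r^2(\Lambda_r-1)\ge10025\,b^2m_rG_r^2.$$

The last bound of Lemma 3 now yields (2). So $(\tilde f,\tilde g)$ is admissible for every $U$.

A method for the rescaled problem is also a method for the problem at unit scale. By Lemma 4 and averaging, there is a fixed $U$ for which $\tau(\mu\hat x/G)<M$ with probability at least $1/2$. On this event, Lemma 3 places $\hat x$ at distance at least $3G/(4\mu)$ from the minimizer of $\tilde f$. ∎

### C.6 Proofs of Theorems 3–5

The upper bounds are Corollary 1 and Section B.4. By strong convexity, the instance of Theorem 6 satisfies

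$$\|x^0-x^*\|\le\frac{5G_1}\mu,\qquad f(x^0)-f^*\le\frac{13G_1^2}\mu,$$

$$\mathbb E[f(\hat x)-f^*]\ge\frac{G^2}{8\mu},\qquad\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{G^2}8.$$

Its estimator is admissible for every $c\ge0$. In each case below, the hypotheses of Theorem 6 hold once $K$ is large enough in terms of $K_0$.

**Theorem 3.** Take $S=1$, $\mu=400\varepsilon/R^2$ and $G=80\varepsilon/R$. Then $\|x^0-x^*\|\le R$, and the expected gap is at least $2\varepsilon$. Since $L/\mu=\kappa/400$ and $\Lambda_1\ge\Lambda/6400$, we need $\Omega(\kappa\Lambda)$ queries.

**Theorem 4.** Take $S=1$, $G=4\varepsilon$ and $\mu=208\varepsilon^2/\Delta$. Then $f(x^0)-f^*\le\Delta$ and $\mathbb E\|\nabla f(\hat x)\|^2\ge2\varepsilon^2$. Since $L/\mu=\kappa/208$ and $\Lambda_1\ge\Lambda/208$, we again need $\Omega(\kappa\Lambda)$ queries.

**Theorem 5.** Take $G=4\sqrt{\mu\varepsilon}$, and let $S$ be the largest integer with $208\cdot4^{S-1}\varepsilon\le\Delta$. The initial gap is at most $\Delta$, and the expected final gap is at least $2\varepsilon$. Moreover, $S=\Omega(\log(\Delta/\varepsilon))$ and

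$$\sum_{r=1}^S\Lambda_r\ge\frac1{b^2}\Big(S\Big(B+\frac A\mu\Big)+\frac C{16\mu\varepsilon}\Big).$$

This gives the lower bound in (3). If only $C/(\mu\varepsilon)\ge Kb^2\log^2(L/\mu)$ is assumed, the same $G$ with $S=1$ gives the lower bound $\Omega(LC/(b^2\mu^2\varepsilon))$. ∎
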